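# Sharp Regularity Thresholds for Uniqueness in Size-Structured Transport with Endogenous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a size-structured transport equation with prescribed inflow, in which a strictly positive growth rate $g$ and a mortality $\mu$ depend on the output $E(t)=\int\chi(l)x(t,l)\,dl$. Yu and Wang proved unique solvability for a Lipschitz weight $\chi$, a Lipschitz inflow and a $BV$ initial datum. We determine how much of this regularity is needed.

Let the harvesting effort be bounded and Lipschitz in size. Let $g,\mu$ be of class $\mathrm{Lip}^\gamma$, $1\le\gamma\le2$: they are Lipschitz and, if $\gamma>1$, have $(\gamma-1)$-Hölder derivatives in $E$. Solutions then exist for every bounded nonnegative weight and all finite nonnegative measure data. If $\chi$ has finite $\gamma$-variation, they are unique and Hölder stable in weak metrics. If $\gamma>1$ and $\partial_lg$ is also of class $\mathrm{Lip}^\gamma$, uniqueness holds for all such rates, all weights of finite $q$-variation and all data of finite $r$-variation if and only if $1/q+1/r\ge1/\gamma$. For smooth rates the threshold is $1/2$.

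## 1. Introduction

Let $\Omega=[l_0,l_m)$ with $0<l_0<l_m<\infty$, and let $T>0$. We study the closed-loop problem

$$
\partial_tx+\partial_l\big(g(E(t),l)x\big)=-\big(\mu(E(t),l)+u(t,l)\big)x,\qquad E(t)=\int_\Omega\chi(l)x(t,l)\,dl, \tag{1.1}
$$

$$
g(E(t),l_0)x(t,l_0)=p(t),\qquad x(0,\cdot)=x_0 . \tag{1.2}
$$

Here $g>0$, and the control $u$ is bounded and Lipschitz in $l$. Solving the linear equation for a given path $E$ and recomputing the output leads to a scalar equation $E=\mathcal K(E)$. The closed-loop well-posedness theorem of Yu and Wang [1, Theorem 4.4] solves it by contraction when

$$
\chi\in W^{1,\infty},\qquad x_0\in BV,\qquad p\in W^{1,\infty}.
$$

That theorem uses one derivative of the weight and one derivative of the data.

We show that, for smooth rates, half a derivative in total is enough, that it may be divided arbitrarily between weight and data, and that less is not enough. Regularity is measured in the spaces $V^q$ of functions of finite $q$-variation, which contain both $BV$ and $C^{1/q}$. For $g,\partial_lg,\mu$ of class $\mathrm{Lip}^\gamma$ with $1<\gamma\le2$, the exact condition for uniqueness throughout the class $\chi\in V^q$, $x_0,p\in V^r$ is

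$$
\frac1q+\frac1r\ge\frac1\gamma . \tag{1.3}
$$

When $\chi\in V^\gamma$, the data may be arbitrary finite nonnegative measures, the condition on $\partial_lg$ is not needed, and $\gamma=1$ is allowed. The case $\gamma=1$ already contains the existence and uniqueness statement of [1].

The threshold is visible with two cohorts. If their displacements are $t$ and $t+z(t)$, the output can take the form $\text{const}+F(t+z)-F(t)$, where $F$ is a correlation of the weight with the initial datum. The Hölder exponent $\alpha$ of $F$ is the sum of their exponents. The linear response to this oscillation averages out, because the cohorts keep moving. The nonlinear response can leave a drift of size $z^{\alpha\gamma}$, which separates solutions when $\alpha\gamma<1$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The appendices contain the linear transport estimates and two inequalities of Young type.

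## 2. Literature Review

Treating the environment as an input and closing the loop by a fixed point is classical for structured populations [4, 5]. For (1.1)–(1.2), the closest results are [1] and the theorem of Wang [2, Theorem 4.8]. The latter allows $BV$ inflows and controls that are $BV$ in size, but still takes $\chi$ Lipschitz. A version with integrable initial data is stated, with a proof sketch, in [3, Theorem A.2]. The measure-valued theories [6, 7] require rates that are Lipschitz in the flat metric, which for an output $\langle\chi,x\rangle$ corresponds to a Lipschitz weight. For $\chi\equiv1$, size-independent speed and no mortality, Coron, Kawski and Wang [8] treat $L^1$ data, and Gong and Kawski [9] treat measures without singular continuous part. Both exploit the transversal crossing of the boundary by characteristics, and we use transversality in the same spirit. For conservation laws with convolution terms, uniqueness is known for $BV$ kernels [10, 11]. We know of no earlier uniqueness threshold for (1.1) at fractional regularity.

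Our tools come from the integration theory of Young [12] and Lyons [13]. Davie [14] proved that an equation $dy=f(y)\,dw$, driven by a given path or rough path of finite $q$-variation with $q<3$, has unique solutions for $f\in C^\gamma$, $\gamma\ge q$. He also gave counterexamples for $\gamma<q$. We borrow his strategy at the endpoint [14, Theorem 3.6]: multiplying a separation $\delta$ by a fixed factor uses up an amount of variation of order $1/\log(1/\delta)$. His theorem does not apply here, because the rough signal is not given in advance. It is $\chi$ evaluated along a continuum of unknown characteristics, it may jump, and at $\gamma=2$ no iterated integrals are prescribed. Uniqueness through averaging along trajectories also appears, for random paths and random fields, in [15, 16].

This paper makes three contributions. The first is a comparison estimate for approximate fixed points, which replaces the contraction of [1]. The second is well-posedness under the alternatives of Assumption 3.2, which include the critical line in (1.3) for $\gamma>1$. The third is a family of counterexamples everywhere below that line, with continuous data and growth nonincreasing in $E$.

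## 3. Model

### 3.1. Function classes

For a function $f$ on an interval and $1\le q<\infty$, put

$$
\operatorname{Var}_q(f)=\sup_{s_0<\dots<s_n}\Big(\sum_i|f(s_{i+1})-f(s_i)|^q\Big)^{1/q},\qquad \|f\|_{V^q}=\sup|f|+\operatorname{Var}_q(f).
$$

Let $V^\infty$ be the space of bounded Borel functions. The spaces $V^q$ are Banach algebras, increase with $q$, and are invariant under monotone changes of variable. For $q<\infty$, let $V_f(s)$ be the $q$-th power of the $q$-variation of $f$ up to $s$. It is bounded and nondecreasing, and

$$
|f(s')-f(s)|^q\le V_f(s')-V_f(s)\qquad(s\le s'). \tag{3.1}
$$

For $f$ on $\mathbb R$, integration gives $\|f(\cdot+k)-f\|_{L^q}\le k^{1/q}\operatorname{Var}_q(f)$.

Fix $\gamma\in[1,2]$ and put $1/\gamma'=1-1/\gamma$. A function $f(E,l)$ is *of class* $\mathrm{Lip}^\gamma$ if, on every box $[0,M]\times\overline\Omega$, it is Lipschitz and, when $\gamma>1$, $\partial_Ef$ exists and is $(\gamma-1)$-Hölder in $(E,l)$.

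### 3.2. Standing assumptions

**Assumption 3.1 (Coefficients and data).** The rates $g>0$ and $\mu\ge0$ are of class $\mathrm{Lip}^\gamma$, and $0\le u\in L^\infty(0,T;W^{1,\infty}(\Omega))$. The weight $\chi\ge0$ is bounded and Borel. The data $x_0$ and $p$ are finite nonnegative measures on $\Omega$ and $[0,T]$.

**Assumption 3.2 (Regularity).** One of the following holds.

- **(I)** $\chi\in V^\gamma$.
- **(II)** $\partial_lg$ is of class $\mathrm{Lip}^\gamma$, $\chi\in V^q$, and $x_0,p$ have densities in $V^r$, where $1\le q\le\infty$, $1\le r<\infty$ and (1.3) holds. If $\gamma=1$, we also require that $r=1$ or that (1.3) be strict.

In case (II) we enlarge $q$ and $r$ so that $r\ge\gamma$ and, if $\gamma>1$, equality holds in (1.3).

Fix $M\ge\sup\chi\cdot\big(x_0(\Omega)+p([0,T])\big)$. Constants $C,c>0$ depend only on $\Omega$, $T$, $M$, the exponents, the bounds for the coefficients on $[0,M]\times\overline\Omega$ (including $\min g$), and upper bounds for the masses and norms in the assumptions.

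We extend $\chi$ by zero, and $g,\mu,u$ constantly in $l$, to $l\in\mathbb R$. In case (II) we instead continue $g$ beyond an endpoint $l_e$ by $g(E,l_e)+\partial_lg(E,l_e)\varsigma(l-l_e)$. Here $\varsigma\in C_c^\infty$ is uniformly small, with $\varsigma(0)=0$ and $\varsigma'(0)=1$. The assumptions persist, and $g\ge g_0>0$ on $[0,M]\times\mathbb R$.

### 3.3. Weak solutions and frozen-path operator

**Definition 3.3.** A *weak solution* is a bounded, weakly measurable family of nonnegative measures $x(t)$ on $\Omega$ such that, with $E(t)=\langle\chi,x(t)\rangle$,

$$
\int_0^T\big\langle\partial_t\varphi+g(E,\cdot)\partial_l\varphi-(\mu(E,\cdot)+u)\varphi,\,x(t)\big\rangle dt+\langle\varphi(0,\cdot),x_0\rangle+\langle\varphi(\cdot,l_0),p\rangle=0 \tag{3.2}
$$

for all $\varphi\in C^1([0,T]\times\overline\Omega)$ vanishing at $t=T$ and at $l=l_m$. Solutions that agree for a.e. $t$ are identified.

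For densities this is the definition of [1].

We label individuals by $\theta\in I=[-T,l_m-l_0]$. The label $\theta$ enters at time $\tau_\theta=\max(-\theta,0)$ with size $y_\theta=l_0+\max(\theta,0)$. Let $\nu$ be the sum of the image of $p$ under $t\mapsto-t$ and the image of $x_0$ under $l\mapsto l-l_0$. In case (II), $\nu=\varrho\,d\theta$ with $\varrho\in V^r(I)$.

Let $\mathcal B_T$ be the set of Borel functions $E:[0,T]\to[0,M]$. For $E\in\mathcal B_T$ define

$$
\begin{aligned}
&X_\theta(t)=y_\theta-g_0(\tau_\theta-t),&&H_\theta(t)=0&&(t\le\tau_\theta),\\
&\dot X_\theta=g(E(t),X_\theta),&&\dot H_\theta=\mu(E(t),X_\theta)+u(t,X_\theta)&&(t>\tau_\theta),
\end{aligned}
$$

and $m_\theta=\exp(-H_\theta)$. Before entry, $X_\theta(t)<l_0$. Let $x_E(t)$ be the restriction to $\Omega$ of the image of $m(t)\nu$ under $X(t)$. The output map is

$$
\mathcal K(E)(t)=\int_I\chi(X_\theta(t))\,m_\theta(t)\,d\nu(\theta).
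$$

It is defined for every $t$ and depends only on the a.e. class of $E$. We represent fixed points so that $E=\mathcal K(E)$ everywhere.

## 4. Main Results

### 4.1. Closed-loop well-posedness

**Proposition 4.1 (Existence).** Under Assumption 3.1, the weak solutions are exactly the families $x_E$ with $E\in\mathcal B_T$ and $E=\mathcal K(E)$, and at least one exists. If $x_0$ and $p$ have densities, so does $x_E(t)$.

**Lemma 4.2 (Output regularity).** Under Assumptions 3.1 and 3.2, every fixed point satisfies $\|E\|_{V^\gamma}\le C$. In case (II) it is Hölder continuous with exponent $1/\gamma$.

**Proposition 4.3 (Comparison estimate).** Let Assumptions 3.1 and 3.2 hold. Let $E_1,E_2\in\mathcal B_T$ satisfy $\|E_i\|_{V^\gamma}\le\Lambda$, with characteristics $(X^i,H^i)$, and put

$$
R=\|E_1-\mathcal K(E_1)\|_{L^1}+\|E_2-\mathcal K(E_2)\|_{L^1}.
$$

There are constants $C$ and $\kappa\in(0,1]$, which also depend on $\Lambda$, such that

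$$
\|E_1-E_2\|_{L^1}+\sup_{t,\theta}\big(|X^1_\theta-X^2_\theta|+|H^1_\theta-H^2_\theta|\big)\le CR^\kappa .
$$

Let $d$ be the flat distance, defined by test functions with $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1$. Let $d_0$ be defined by those test functions that also vanish at $l_0$ and $l_m$.

**Theorem 4.4 (Closed-loop well-posedness).** Under Assumptions 3.1 and 3.2, problem (1.1)–(1.2) has exactly one weak solution on $[0,T]$.

Let $(\tilde\chi,\tilde x_0,\tilde p)$ satisfy the same alternative of Assumption 3.2, with the same exponents and bounds and the same $g,\mu,u$. Then, for some $\kappa>0$ with the same dependence as $C$,

$$
\|E-\tilde E\|_{L^1}+\sup_td_0\big(x(t),\tilde x(t)\big)\le C\big(d(x_0,\tilde x_0)+d(p,\tilde p)+\|\chi-\tilde\chi\|_{L^1}\big)^\kappa .
$$

For smooth rates, this covers $\chi\in C^{1/2}$ with measure data, and weight and data both in $C^{1/4}$. It also covers every bounded Borel weight with data in $C^{1/2}$ or $BV$.

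### 4.2. Sharpness of the threshold

**Theorem 4.5 (Non-uniqueness).** Let $\gamma\in[1,2]$ and $a,b>0$ with $a+b<1/\gamma$. Take $\Omega=[1,9)$ and $\mu=u=p=0$. There exist nonnegative $\chi\in C^a$ and $x_0\in C^b$, and a growth rate $g>0$, with the following properties.

1. The rate $g$ is nonincreasing in $E$. Both $g$ and $\partial_lg$ are of class $\mathrm{Lip}^\gamma$, and $g\in C^\infty$ if $\gamma=2$.
2. For every $T\in(0,1/15]$ there is a continuum of weak solutions, all with continuous densities.

**Corollary 4.6 (Exact threshold).** Consider problems satisfying Assumption 3.1, with arbitrary $\Omega$ and $T$, and let $q,r\in[1,\infty]$.

1. Let $1\le\gamma\le2$. All problems with $\chi\in V^q$ are uniquely solvable if and only if $q\le\gamma$.
2. Let $1<\gamma\le2$. All problems with $\partial_lg$ of class $\mathrm{Lip}^\gamma$, $\chi\in V^q$ and $x_0,p\in V^r$ are uniquely solvable if and only if $1/q+1/r\ge1/\gamma$.
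3. If $g$ and $\mu$ are restricted to $C^\infty$, these criteria become $q\le2$ and $1/q+1/r\ge1/2$.

**Remark 4.7 (Forward–adjoint identity).** The Green identity behind the relation $\mathcal E(0)=B(0)$ of [1] also works for bounded $\chi$, and at every $z\in\mathbb C$. At an equilibrium put $c^*=\mu^*+u$, $a^*=x^*\partial_Eg$ and $b^*=x^*\partial_E\mu$, with $a^*$ Lipschitz and $b^*$ bounded. Solve

$$
\begin{aligned}
(g^*\varphi+a^*)'+(z+c^*)\varphi&=-b^*,&(g^*\varphi+a^*)(l_0)&=0,\\
-g^*\psi'+(z+c^*)\psi&=\chi,&\psi(l_m)&=0 .
\end{aligned}
$$

Integrating $((g^*\varphi+a^*)\psi)'=a^*\psi'-b^*\psi-\chi\varphi$ shows that the characteristic function $\mathcal E(z)=\int\chi\varphi$ equals the adjoint loop gain $B(z)=\int(a^*\psi'-b^*\psi)$.

## 5. Proofs

We use the properties (A.1)–(A.5) of characteristics from Appendix A. For $h>0$ and bounded Borel $f$, write

$$
f_h(l)=\frac1h\int_{l-h}^lf,\qquad f_h'(l)=\frac{f(l)-f(l-h)}h .
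$$

Let $\mathcal K_h$ be the output map with weight $\chi_h$. Both $\chi_h$ and $\chi_h'$ vanish for $l<l_0$. Hence, before entry as well as after it,

$$
\frac d{dt}\chi_h(X_\theta)=g(E,X_\theta)\,\chi_h'(X_\theta)\quad\text{a.e.} \tag{5.1}
$$

By (A.1) and a change of variables, every Borel function $f$ satisfies

$$
\int_0^T\!\!\int_I|f(X_\theta(t))|\,d\nu\,dt\le C\|f\|_{L^1(\mathbb R)} . \tag{5.2}
$$

### 5.1. Proof of existence

*Proof of Proposition 4.1.* Apply Lemma A.1 to a weak solution, on a box containing the range of its output. This gives $x=x_E$. The mass is therefore at most $\nu(I)$, so $E\in\mathcal B_T$ and $E=\mathcal K(E)$. The converse and the assertion on densities follow from the same lemma.

The set $\mathcal B_T$ is closed and convex in $L^1(0,T)$ and is mapped into itself by $\mathcal K$. By (A.1) and (A.4), each $\mathcal K_h$ is continuous on it, with bounded equi-Lipschitz range. By (5.2),

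$$
\sup_E\|\mathcal K(E)-\mathcal K_h(E)\|_{L^1}\le C\|\chi-\chi_h\|_{L^1}\to0\qquad(h\to0).
$$

Thus $\mathcal K$ is continuous with relatively compact range, and Schauder's theorem gives a fixed point. ∎

### 5.2. Proof of output regularity

In case (I), let $V=V_\chi$ be the $\gamma$-variation function of $\chi$ on $\mathbb R$. By (3.1) and Jensen's inequality, for $l\le l'$,

$$
\begin{gathered}
|\chi(l)-\chi_h(l)|^\gamma\le V(l)-V(l-h),\\
|\chi_h(l')-\chi_h(l)|^\gamma\le V_h(l')-V_h(l),\qquad |\chi_h'|^\gamma\le h^{1-\gamma}V_h' .
\end{gathered} \tag{5.3}
$$

In case (II) we set $V=0$ and use the following lemma instead. Given two paths, write $X^\lambda=\lambda X^1+(1-\lambda)X^2$ for $\lambda\in[0,1]$.

**Lemma 5.1.** In case (II), let $E_1,E_2\in\mathcal B_T$ with $\|E_i\|_{V^r}\le\Lambda$. For all $\varphi\in V^r(I)$, $t$, $\lambda$ and $h>0$,

$$
\Big|\int_I\varphi\,(\chi-\chi_h)(X^\lambda(t))\,d\nu\Big|+h\Big|\int_I\varphi\,\chi_h'(X^\lambda(t))\,d\nu\Big|\le C_\Lambda h^{1/\gamma}\|\varphi\|_{V^r}.
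$$

*Proof.* By (A.5), $\partial_\theta X^\lambda(t)$ has a representative that is bounded in $V^r$ and bounded below by $c$. The image of $\varphi\nu$ under $X^\lambda(t)$ therefore has a density

$$
\Phi=(\varphi\varrho/\partial_\theta X^\lambda)\circ X^\lambda(t)^{-1},\qquad\|\Phi\|_{V^r(\mathbb R)}\le C_\Lambda\|\varphi\|_{V^r},
$$

supported in an interval of length at most $C$. Put $\Psi(y)=\int\chi(l-y)\Phi(l)\,dl$. The two terms to be estimated equal $|\Psi(0)-h^{-1}\int_0^h\Psi|$ and $|\Psi(0)-\Psi(h)|$. Lemma B.1 bounds both. ∎

In both cases, therefore,

$$
\|\mathcal K(E)-\mathcal K_h(E)\|_{L^1}\le C_\Lambda h^{1/\gamma}\qquad(\|E\|_{V^\gamma}\le\Lambda,\ 0<h\le1). \tag{5.4}
$$

In case (I) this follows from (5.2), the first line of (5.3) and Hölder's inequality. In case (II) it is Lemma 5.1 with $\varphi=m(t)$.

*Proof of Lemma 4.2.* In case (I), (3.1) and Hölder's inequality give

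$$
|E(t)-E(s)|^\gamma\le C\int_I\big[V(X_\theta(t))-V(X_\theta(s))\big]d\nu+C(t-s)\qquad(s<t).
$$

Summing over a partition proves the claim.

In case (II) we first show that $E\in C^{1/r}$. For $l\in\Omega$, let $\theta_t(l)\ge-t$ be the label located at $l$ at time $t$. By (A.5),

$$
x_E(t,l)=\frac{\varrho(\theta)}{k(\theta)}\,n(t,\theta)\Big|_{\theta=\theta_t(l)},
$$

where $n=m\exp(-\int_{\tau_\theta}^t\partial_lg)$ is bounded and Lipschitz. Let $o(t,\delta)$ be the modulus of continuity of $E$ on $[0,t]$. It is bounded, nondecreasing in $t$, and subadditive in $\delta$.

Let $0<t-s\le\delta\le T$. By (A.1) and (A.2), $0\le\theta_s(l)-\theta_t(l)\le C\delta$. We estimate $\|x_E(t)-x_E(s)\|_{L^1}$ one factor at a time, changing variables from $l$ to $\theta_t(l)$.

- The factor $n$ contributes at most $C\delta$.
- The factor $\varrho$ contributes at most $C\int_I[V_\varrho(\theta+C\delta)-V_\varrho(\theta)]^{1/r}d\theta\le C\delta^{1/r}$, with $V_\varrho$ continued constantly.
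- The factor $1/k$ contributes at most $C\delta$ where $\theta_t<0\le\theta_s$, and at most $C\int_0^to(\tau,C\delta)\,d\tau$ where both labels are negative. Elsewhere it does not change.

Since $\chi$ is bounded, we obtain

$$
o(t,\delta)\le C\delta^{1/r}+C\int_0^to(\tau,\delta)\,d\tau .
$$

Grönwall's lemma gives $o(T,\delta)\le C\delta^{1/r}$, and hence $\|E\|_{V^r}\le C$.

Now apply Lemma 5.1 with $E_1=E_2=E$. With (5.1), it gives $|E-\mathcal K_h(E)|\le Ch^{1/\gamma}$ everywhere and $\operatorname{Lip}\mathcal K_h(E)\le Ch^{1/\gamma-1}+C$. Taking $h=t-s$ yields $|E(t)-E(s)|\le C(t-s)^{1/\gamma}$. ∎

### 5.3. Proof of the comparison estimate

In this subsection constants may depend on $\Lambda$. For functions of the label, $\|\cdot\|$ denotes the supremum norm in case (I) and the $V^r(I)$ norm in case (II). For functions of $(\theta,\lambda)$ we also take the supremum over $\lambda$. Put

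$$
e=E_1-E_2,\qquad\xi=X^1-X^2,\qquad\eta=H^1-H^2,\qquad D(t)=\sup_{s\le t}\big(\|\xi(s)\|+\sup_\theta|\eta_\theta(s)|\big).
$$

By (A.1) and (A.3), $D$ is Lipschitz with constant $C$, and $D(0)=0$. With $V_{E_i}$ the $\gamma$-variation functions, define

$$
W(t)=t+V_{E_1}(t)+V_{E_2}(t)+\int_0^1\!\!\int_IV(X_\theta^\lambda(t))\,d\nu\,d\lambda .
$$

This function is nondecreasing, possibly discontinuous, and $W(T)-W(0)\le C$.

**Lemma 5.2 (Cost of separation).** There are constants $\varepsilon\in(0,1)$ and $K\ge2$ with the following property. Let $0<\delta\le1/3$, $R\le\delta$ and $0\le s_0<s_1\le T$. If

$$
D(s_0)\le\delta\qquad\text{and}\qquad W(s_1-)-W(s_0+)\le\frac{\varepsilon}{\log(1/\delta)},
$$

then $D(s_1)\le K\delta$.

*Proof.* The constants $C$ below do not depend on $\varepsilon$ or $\delta$. Put

$$
h=\delta^\gamma,\qquad N=\log(1/\delta)\ge1,\qquad s_*=s_0+2h/g_0,\qquad D_*=D(s_1).
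$$

Since $D$ is Lipschitz, $D\le C\delta$ up to time $s_*$. We may therefore assume $s_*<s_1$ and $D_*>0$. From now on $s<t$ lie in $J=[s_*,s_1)$.

**Step 1: the averaged signal.** Define $w$ like $W$, with $V_h$ in place of $V$, and let $\omega(s,t)=w(t)-w(s)$. We have $V_h\le V$, while (A.1) gives

$$
V_h(X^\lambda_\theta(s_*))\ge V(X^\lambda_\theta(s_*)-h)\ge V(X^\lambda_\theta(s_0+h/g_0)).
$$

Consequently,

$$
t-s\le\omega(s,t)\le W(t)-W(s_0+h/g_0)\le\varepsilon/N,\qquad |E_i(t)-E_i(s)|\le\omega(s,t)^{1/\gamma}. \tag{5.5}
$$

Let $v^\lambda=\lambda g(E_1,X^1)+(1-\lambda)g(E_2,X^2)\ge g_0$. For $\varphi=\varphi(\theta,\lambda)$ set

$$
\langle\varphi,Y(t)\rangle=\int_0^1\!\!\int_I\varphi\,\chi_h(X^\lambda(t))\,d\nu\,d\lambda,\qquad
\langle\varphi,\dot Y(t)\rangle=\int_0^1\!\!\int_I\varphi\,v^\lambda(t)\chi_h'(X^\lambda(t))\,d\nu\,d\lambda .
$$

As in (5.1), the second expression is the derivative of the first. We claim that, for some function $\varpi\ge0$,

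$$
\begin{gathered}
|\langle\varphi,Y(t)-Y(s)\rangle|\le C\|\varphi\|\,\omega(s,t)^{1/\gamma},\\
|\langle\varphi,\dot Y(t)\rangle|\le\|\varphi\|\,\varpi(t),\qquad \int_s^t\varpi\le C\omega(s,t)^{1/\gamma}\ \text{ whenever }t-s\le h .
\end{gathered} \tag{5.6}
$$

In case (I), the first line follows from (5.3) and Hölder's inequality. For the second, take $\varpi=\iint v^\lambda|\chi_h'(X^\lambda)|\,d\nu\,d\lambda$. If $t-s\le h$, then (5.3) gives

$$
\int_{X_\theta^\lambda(s)}^{X_\theta^\lambda(t)}|\chi_h'|\,dl\le(Ch)^{1/\gamma'}h^{-1/\gamma'}\big[V_h(X_\theta^\lambda(t))-V_h(X_\theta^\lambda(s))\big]^{1/\gamma}.
$$

Integrate in $(\theta,\lambda)$ and use Hölder's inequality again.

In case (II), $v^\lambda$ is Lipschitz in $\theta$, so Lemma 5.1 gives the second line with $\varpi=Ch^{1/\gamma-1}$. This implies the first line when $t-s\le h$. When $t-s>h$, the same lemma lets us replace $\chi_h$ by $\chi_{t-s}$ at both times, at a cost $C\|\varphi\|(t-s)^{1/\gamma}$. Its derivative bound at scale $t-s$ then proves the first line.

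**Step 2: an equation for $e$.** Let $f_0=e-\mathcal K_h(E_1)+\mathcal K_h(E_2)$. By (5.4),

$$
\|f_0\|_{L^1}\le R+Ch^{1/\gamma}\le C\delta .
$$

Since $\chi_h(X^1)-\chi_h(X^2)=\xi\int_0^1\chi_h'(X^\lambda)\,d\lambda$ and $|m^1-m^2|\le|\eta|$, on $J$ we have

$$
e=\langle F,\dot Y\rangle+f_1,\qquad F=\frac{m^1\xi}{v^\lambda},\qquad|f_1|\le|f_0|+CD_* . \tag{5.7}
$$

The functions $m^1$, $v^\lambda$ and $1/v^\lambda$ have norms at most $C$, and their increments over $[s,t]$ have norms at most $C\omega(s,t)^{1/\gamma}$. In case (I) this is immediate from (5.5). In case (II), use (A.3) for $m^1$, and write

$$
\begin{aligned}
g(E_i(t),X^i(t))-g(E_i(s),X^i(s))={}&\big[g(E_i(t),X^i(t))-g(E_i(s),X^i(t))\big]\\
&+(X^i(t)-X^i(s))\,\overline{\partial_lg},
\end{aligned}
$$

where the bar denotes the average over the segment. The bracket and its $\theta$-derivative are bounded by $C|E_i(t)-E_i(s)|$. The last term has norm at most $C(t-s)$ by (A.3), because the average is Lipschitz in $\theta$. Hence, in both cases,

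$$
\|F(t)\|\le CD_*,\qquad\|F(t)-F(s)\|\le CD_*\omega(s,t)^{1/\gamma}+C\|\xi(t)-\xi(s)\|. \tag{5.8}
$$

By (5.6) and (5.8), we can fix a constant $C_1$ with

$$
|\langle F(s),Y(t)-Y(s)\rangle|\le C_1D_*\omega(s,t)^{1/\gamma}. \tag{5.9}
$$

**Step 3: a weak norm of $e$.** Call a Borel function $A$ on $[s,t]$ a *multiplier* if $|A|\le1$ and $|A(t')-A(s')|\le\omega(s',t')^{1/\gamma'}$ for $s\le s'<t'\le t$. Define

$$
\mathfrak n(s,t)=\sup_A\Big|\int_s^tAe\Big|,\qquad\beta(s,t)=ND_*\omega(s,t)+\int_s^t|f_0| .
$$

Let $S\ge0$ be the least number such that, for all $s<t$ in $J$,

$$
\mathfrak n(s,t)\le\mathfrak b(s,t):=C_1D_*\omega(s,t)^{1/\gamma}+S\beta(s,t).
$$

It is finite, since $\mathfrak n(s,t)\le M(t-s)\le M\omega(s,t)$. We claim that

$$
\|\xi(t)-\xi(s)\|+\sup_\theta|\eta_\theta(t)-\eta_\theta(s)|\le CD_*\omega(s,t)^{1/\gamma}+CS\beta(s,t). \tag{5.10}
$$

For $f$ of class $\mathrm{Lip}^\gamma$, write $f(E_1(\sigma),l)-f(E_2(\sigma),l)=f[\sigma,l]\,e(\sigma)$. If $\gamma>1$, we take

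$$
f[\sigma,l]=\int_0^1\partial_Ef\big(\lambda E_1(\sigma)+(1-\lambda)E_2(\sigma),l\big)\,d\lambda .
$$

If $\gamma=1$, we take the difference quotient, and zero where $e=0$. Along any curve $l(\sigma)$ with Lipschitz constant $C$, the function $f[\sigma,l(\sigma)]$ is $C$ times a multiplier. This follows from (5.5), because $(\gamma-1)/\gamma=1/\gamma'$.

After entry,

$$
\dot\xi_\theta=g[\sigma,X^1_\theta]\,e+B_\theta\xi_\theta,\qquad\dot\eta_\theta=\mu[\sigma,X_\theta^1]\,e+O(|\xi_\theta|),\qquad|B_\theta|\le C .
$$

Before entry, $\xi_\theta=\eta_\theta=0$. This proves (5.10) in the supremum norm, which settles case (I).

In case (II) we must also bound the $r$-variation in $\theta$ of $\xi(t)-\xi(s)$. Here $B=\int_0^1\partial_lg(E_2,X^\lambda)\,d\lambda$ is Lipschitz in $\theta$, so $\|\int_s^tB\xi\|\le CD_*(t-s)$. The remaining term is

$$
Z(\theta)=\int_{\bar\tau_\theta}^tg[\sigma,X^1_\theta(\sigma)]\,e(\sigma)\,d\sigma,
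$$

where $\bar\tau_\theta$ is the point of $[s,t]$ nearest to $\tau_\theta$. Let $\theta<\theta'$. Once both labels have entered, the gap $X^1_{\theta'}-X^1_\theta$ and its time derivative are bounded by $C(\theta'-\theta)$. Moreover,

$$
g[\sigma,X^1_{\theta'}]-g[\sigma,X^1_\theta]=(X^1_{\theta'}-X^1_\theta)\int_0^1(\partial_lg)\big[\sigma,\lambda X^1_{\theta'}+(1-\lambda)X^1_\theta\big]d\lambda .
$$

This difference is thus $C(\theta'-\theta)$ times a multiplier. Therefore

$$
|Z(\theta')-Z(\theta)|\le C\,\mathfrak b(\bar\tau_{\theta'},\bar\tau_\theta)+C(\theta'-\theta)\,\mathfrak b(s,t).
$$

Along a partition of $I$, the intervals $[\bar\tau_{\theta'},\bar\tau_\theta]$ do not overlap. Since $\omega$ and $\beta$ are additive and $r\ge\gamma$, Minkowski's inequality gives $\operatorname{Var}_r(Z)\le C\mathfrak b(s,t)$. This proves (5.10).

**Step 4: closing the estimate.** Let $A$ be a multiplier on $[s,t]$ and put $P=AF$. Since $\gamma\le2$ and $\omega\le1$, we have $\omega^{1/\gamma}\le\omega^{1/\gamma'}$. By (5.8) and (5.10), the increment of $P$ over each subinterval has norm at most $CD_*\omega^{1/\gamma'}+CS\beta$. Lemma B.2 and the bound $\log(2+T/h)\le CN$ give

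$$
\Big|\int_s^t\langle P(\sigma)-P(s),\dot Y(\sigma)\rangle\,d\sigma\Big|\le CND_*\omega(s,t)+CS\beta(s,t)\,\omega(s,t)^{1/\gamma}.
$$

Combining this with (5.5), (5.7) and (5.9), we obtain

$$
\mathfrak n(s,t)\le C_1D_*\omega(s,t)^{1/\gamma}+C(1+\varepsilon^{1/\gamma}S)\,\beta(s,t).
$$

By minimality, $S\le C(1+\varepsilon^{1/\gamma}S)$. Hence $S\le2C$ if $\varepsilon$ is small.

Finally, $\beta\le\varepsilon D_*+C\delta$. Using (5.10) with $s=s_*$, and the continuity of $D$, we get

$$
D_*\le C\delta+C\varepsilon^{1/\gamma}D_* .
$$

Decreasing $\varepsilon$ once more proves the lemma. ∎

*Proof of Proposition 4.3.* The left side of the estimate is bounded by $C$, so we may assume $R\le1/3$. Let $\delta\in[R,1/3]$ be positive, and put $\bar D=\min(D(T),1/3)$. We claim that $\bar D\le2K\delta^{\kappa_0}$ for a constant $\kappa_0\in(0,1]$. This is clear if $\bar D<\delta$.

Otherwise, set $\delta_k=(2K)^k\delta$, and let $n$ be the largest index with $\delta_n\le\bar D$. For $k\le n$, let $t_k$ be the first time at which $D=\delta_k$, and let $N_k=\log(1/\delta_k)\ge1$. Lemma 5.2 forces

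$$
W(t_{k+1}-)-W(t_k+)>\varepsilon/N_k\qquad(0\le k<n).
$$

Thus $\sum_{k<n}1/N_k\le C$. Since $N_k-N_{k+1}=\log(2K)$ and $N_{k+1}\ge1$, we have $\log(N_k/N_{k+1})\le C/N_k$. Summing gives $N_n\ge\kappa_0N_0$. Hence $\bar D<2K\delta_n\le2K\delta^{\kappa_0}$, as claimed.

Letting $\delta\downarrow R$ and using $D(T)\le C$, we find $D(T)\le CR^{\kappa_0}$. By (5.4),

$$
\|e\|_{L^1}\le R+Ch^{1/\gamma}+Ch^{-1}D(T)\qquad(0<h\le1).
$$

Choose $h=R^{\kappa_0/2}$, or let $h\to0$ if $R=0$. The proposition follows with $\kappa=\kappa_0/4$. ∎

### 5.4. Proof of closed-loop well-posedness

*Proof of Theorem 4.4.* Existence is Proposition 4.1. By Lemma 4.2, any two fixed points satisfy the hypotheses of Proposition 4.3 with $R=0$, so they coincide.

For stability, let $\Delta$ be the sum of the three distances. We may assume $0<\Delta\le1$. We estimate the residual of $\tilde E$ in the first problem. Replacing $\tilde\chi$ by $\chi$ changes the output by at most $C\Delta$ in $L^1$, by (5.2). The function $\theta\mapsto\chi_h(\tilde X_\theta)\tilde m_\theta$ is bounded and has Lipschitz constant at most $C/h$. By (5.4), replacing $\tilde\nu$ by $\nu$ therefore changes the output by at most $Ch^{1/\gamma}+C\Delta/h$. With $h=\Delta^{1/2}$, we get

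$$
\|\tilde E-\mathcal K(\tilde E)\|_{L^1}\le C\Delta^{1/4}.
$$

Proposition 4.3 now bounds $E-\tilde E$, $X-\tilde X$ and $H-\tilde H$ by a power of $\Delta$. A test function for $d_0$ extends by zero to a Lipschitz function on $\mathbb R$, and $\langle\varphi,x(t)\rangle=\int\varphi(X(t))m(t)\,d\nu$. With (A.2), this gives the bound for the states. ∎

### 5.5. Proof of sharpness

*Proof of Theorem 4.5.* **Step 1: the data.** Put $\alpha=a+b<1$, and choose an integer $n$ with $n^{1-\alpha}\ge8$. For $0<s<1$, the Weierstrass function

$$
\Theta_s(l)=\sum_{k\ge1}n^{-sk}\cos(2\pi n^kl)
$$

is $1$-periodic and belongs to $C^s$. Its supremum norm is $1/c_s$, where $c_s=n^s-1$.

Choose $0\le\rho\in C_c^\infty((0,2))$ with $\sum_{j\in\mathbb Z}\rho(\cdot+j)=1$. Choose a smooth $\vartheta$ with values in $[0,1]$, equal to $0$ on $[1,4]$ and to $1$ on $[5,9]$. Define

$$
x_0(l)=\big(\rho(l-1)+\rho(l-5)\big)\big(1+c_b\Theta_b(l)\big),\qquad\chi=1+(2\vartheta-1)c_a\Theta_a,
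$$

$$
g(E,l)=1-\vartheta(l)+\vartheta(l)G(E-2),\qquad G(s)=(1+|s|^\gamma)\exp(-2s).
$$

Since $\gamma|s|^{\gamma-1}\le1+|s|^\gamma$, the function $G$ is decreasing. The other sign and regularity claims are immediate.

Translate the first component of $x_0$ by $t\in[0,1]$ and the second by $y\in[0,1]$. They remain in the regions $\vartheta=0$ and $\vartheta=1$, respectively. Integrating a $1$-periodic function against $\rho$ gives its mean, so by orthogonality the output is

$$
2+F(y)-F(t),\qquad F=\tfrac12c_ac_b\Theta_\alpha .
$$

Here $|F|\le1/2$, because $c_ac_b\le c_\alpha$. Also $0<G<15$ on $[-1,1]$. Hence every solution of

$$
\dot y=G\big(F(y)-F(t)\big) \tag{5.11}
$$

with $y(0)=0$ yields a continuous weak solution on $[0,1/15]$. Different functions $y$ yield different solutions. One solution is $y(t)=t$.

**Step 2: a monotone quantity.** Let $Q(y)=\int_0^y\exp(2F)$. For a solution of (5.11), put $z=y-t$ and $\zeta=Q(y)-Q(t)$. Then

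$$
\dot\zeta=\exp(2F(t))\,|F(t+z)-F(t)|^\gamma\ge0 . \tag{5.12}
$$

If $z$ is positive at some time, it stays positive, and $z/3\le\zeta\le3z$.

**Step 3: growth on one block.** Suppose $0<z_0=z(t_0)\le1/(2n)$. Choose $k\ge1$ such that $\ell=n^{-k}$ lies in $[2z_0,2nz_0)$. Consider the mean over the block $[t_0,t_0+\ell]$ of

$$
\big(\Theta_\alpha(t+z_0)-\Theta_\alpha(t)\big)\exp(-2\pi it/\ell).
$$

The terms of the series with index above $k$ contribute zero. The term with index $k$ contributes a number of modulus $\ell^\alpha\sin(\pi z_0/\ell)\ge2z_0\ell^{\alpha-1}$. The remaining terms contribute at most

$$
\frac{2\pi z_0\ell^{\alpha-1}}{n^{1-\alpha}-1}\le z_0\ell^{\alpha-1}.
$$

So the mean of $|F(t+z_0)-F(t)|$ over the block is at least $cz_0^\alpha$.

Since $|\dot z|\le15$, we have $z\le Cz_0$ on the block. Equation (5.11) then gives $|\dot z|\le Cz_0^\alpha$, whence $|z-z_0|\le Cz_0^{1+\alpha}$ and

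$$
|F(t+z(t))-F(t+z_0)|\le Cz_0^{\alpha+\alpha^2}.
$$

For $z_0$ below a fixed $z_*>0$, this error is less than half of the lower bound for the mean. By (5.12) and Jensen's inequality, $\zeta$ then increases by at least $c\ell z_0^{\alpha\gamma}$ over the block. As $\zeta\le Cz_0$ there and $\alpha\gamma<1$,

$$
\zeta(t_0+\ell)^{1-\alpha\gamma}-\zeta(t_0)^{1-\alpha\gamma}\ge c\ell . \tag{5.13}
$$

**Step 4: branching.** Fix $s\in[0,T)$. For $\epsilon>0$, Peano's theorem gives a solution $y_\epsilon$ of (5.11) on $[s,T]$ with $y_\epsilon(s)=s+\epsilon$. Fix $t\in(s,T]$ and a small constant $c_0$.

Suppose that $\zeta_\epsilon(t)\le c_0(t-s)$. By monotonicity, $z_\epsilon\le z_*$ and $2nz_\epsilon\le(t-s)/2$ on $[s,t]$. Consecutive blocks starting from $s$ have lengths at least $c\epsilon$, so finitely many of them cover $[s,(s+t)/2]$ without leaving $[s,t]$. Summing (5.13) gives $\zeta_\epsilon(t)^{1-\alpha\gamma}\ge c(t-s)/2$.

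Whether or not the supposition holds, $\zeta_\epsilon(t)$ therefore has a positive lower bound independent of $\epsilon$. By the Arzelà–Ascoli theorem, a subsequence of $y_\epsilon$ converges as $\epsilon\to0$ to a solution with $y(s)=s$ and $y(t)>t$ for all $t\in(s,T]$. Continue it by $y(t)=t$ on $[0,s]$. Different values of $s$ give different solutions. ∎

*Proof of Corollary 4.6.* Sufficiency is Theorem 4.4. Use case (I) for part 1 and for $r=\infty$, and case (II) otherwise. If $1/q+1/r<1/\gamma$, choose $a>1/q$ and $b>1/r$ with $a+b<1/\gamma$. Then $C^a\subset V^q$ and $C^b\subset V^r$, and Theorem 4.5 gives a counterexample. For part 1 take $r=\infty$, and for part 3 take $\gamma=2$. ∎

## 6. Conclusion

Under Assumption 3.1, existence requires only a bounded weight. For $1<\gamma\le2$ and $\partial_lg$ of class $\mathrm{Lip}^\gamma$, uniqueness in the variation scale is decided by the sign of $1/q+1/r-1/\gamma$, and it holds at equality. Further smoothness of the rates does not lower the threshold below $1/2$.

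Three limitations remain. The proofs need strictly positive growth and a control that is Lipschitz in size, as in [1], so the discontinuous controls of [2] are not covered. For $\gamma=1$, the borderline case $1/q+1/r=1$ with $1<q,r<\infty$ is not decided. The stability exponent $\kappa$ has not been optimized.

## Appendix A. Transport estimates for the frozen problem

For $E\in\mathcal B_T$, $s<t$ and $\theta<\theta'$, the following estimates hold:

$$
g_0(t-s)\le X_\theta(t)-X_\theta(s)\le C(t-s),\qquad0\le H_\theta(t)-H_\theta(s)\le C(t-s), \tag{A.1}
$$

$$
c(\theta'-\theta)\le X_{\theta'}(t)-X_\theta(t)\le C(\theta'-\theta),\qquad|H_{\theta'}(t)-H_\theta(t)|\le C(\theta'-\theta), \tag{A.2}
$$

$$
\|X(t)-X(s)\|_{V^1(I)}+\|H(t)-H(s)\|_{V^1(I)}+\|m(t)-m(s)\|_{V^1(I)}\le C(t-s), \tag{A.3}
$$

$$
\sup_{t,\theta}\big(|X_\theta^1-X_\theta^2|+|H_\theta^1-H_\theta^2|\big)\le C\|E_1-E_2\|_{L^1}. \tag{A.4}
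$$

Estimate (A.1) follows from the equations, and (A.4) from Grönwall's lemma.

For (A.2) it suffices to take labels of the same sign. Up to the later entry time, the gap in $X$ is comparable to $\theta'-\theta$ and the gap in $H$ is at most $C(\theta'-\theta)$. Afterwards Grönwall's lemma applies.

For (A.3), consider the $\theta$-derivatives of $X(t)-X(s)$ and $H(t)-H(s)$. They vanish for $\theta<-t$, are bounded by $C$ on $(-t,-s)$, and are bounded by $C(t-s)$ for $\theta>-s$. The bound for $m$ follows from the algebra property.

In case (II), for each $t$ and a.e. $\theta$,

$$
\partial_\theta X_\theta(t)=\begin{cases}g_0,&\theta<-t,\\[2pt] k(\theta)\exp\displaystyle\int_{\tau_\theta}^t\partial_lg(E,X_\theta)\,d\sigma,&\theta>-t,\end{cases}\qquad k(\theta)=\begin{cases}g(E(-\theta),l_0),&\theta<0,\\1,&\theta\ge0.\end{cases} \tag{A.5}
$$

Indeed, labels entering at times $\tau'<\tau$ are separated at time $\tau$ by $\int_{\tau'}^\tau g(E,l_0)\,d\sigma+O((\tau-\tau')^2)$. Lebesgue differentiation and the variational equation give (A.5). The exponential factor is Lipschitz in $(t,\theta)$, because $\partial_lg$ is Lipschitz.

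**Lemma A.1.** For prescribed $E\in\mathcal B_T$, the family $x_E$ is the unique solution of (3.2). It has a density if $\nu$ does.

*Proof.* Integrate the time derivative of $m_\theta\varphi(t,X_\theta)$ from $\tau_\theta$ to the exit time or to $T$, whichever comes first. The result is $-\varphi(\tau_\theta,y_\theta)$, and integration against $\nu$ gives (3.2). Absolute continuity follows from (A.2).

For uniqueness we use the usual duality argument. Let $\bar x$ be the difference of two solutions, and write $\bar g=g(E(t),l)$ and $\bar c=\mu(E(t),l)+u$. Mollification gives smooth $g^j>0$ and $c^j$, uniformly bounded and uniformly Lipschitz in $l$, which converge to $\bar g$ and $\bar c$ in $L^1(0,T;C(\overline\Omega))$. For $f\in C_c^\infty((0,T)\times(-\infty,l_m))$, solve

$$
\partial_t\varphi^j+g^j\partial_l\varphi^j-c^j\varphi^j=f,\qquad\varphi^j(T,\cdot)=0 .
$$

The functions $\varphi^j$ and $\partial_l\varphi^j$ are uniformly bounded, and $\varphi^j=0$ for $l\ge l_m$ because $g^j>0$. Testing with $\varphi^j$ gives

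$$
\int_0^T\langle f,\bar x\rangle\,dt=\int_0^T\big\langle(g^j-\bar g)\partial_l\varphi^j-(c^j-\bar c)\varphi^j,\bar x\big\rangle\,dt\to0 .
$$

Hence $\bar x(t)=0$ on $\Omega$ for a.e. $t$. ∎

## Appendix B. Two inequalities of Young type

The first lemma rests on the classical passage from second to first differences [17]. The second adapts Young's removal of partition points [12].

**Lemma B.1.** In case (II), let $\Phi\in V^r(\mathbb R)$ be supported in an interval of length at most $C$, and let $\Psi(y)=\int\chi(l-y)\Phi(l)\,dl$. Then

$$
|\Psi(k)-\Psi(0)|\le Ck^{1/\gamma}\|\Phi\|_{V^r}\qquad(k>0).
$$

*Proof.* Write $\Delta_kf=f(\cdot+k)-f$. First let $\gamma>1$, so that $1/q+1/r=1/\gamma<1$. We have

$$
\Delta_k^2\Psi(y)=\int\big(\chi(l-y-k)-\chi(l-y)\big)\,\Delta_k\Phi(l)\,dl .
$$

The integrand is supported in a set of measure at most $C$. Hölder's inequality and the translation bound after (3.1) give $|\Delta_k^2\Psi|\le Ck^{1/\gamma}\|\Phi\|_{V^r}$. Since $\Psi$ is bounded, iterating $\Delta_k=\frac12\Delta_{2k}-\frac12\Delta_k^2$ yields

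$$
|\Delta_k\Psi|\le\sum_{j\ge0}2^{-j-1}\sup|\Delta^2_{2^jk}\Psi|\le Ck^{1/\gamma}\|\Phi\|_{V^r}.
$$

Now let $\gamma=1$. If $r=1$, use $|\Delta_k\Psi|\le\sup\chi\cdot\|\Delta_k\Phi\|_{L^1}$. Otherwise $1/q+1/r>1$. Young's inequality [12] then states that $|\int\Phi\,df|\le C\|\Phi\|_{V^r}\operatorname{Var}_q(f)$ for continuous $f\in V^q$. Apply it to $\Psi(0)-\Psi(k)=k\int\Phi\,d\chi_k$, and note that $\operatorname{Var}_q(\chi_k)\le\operatorname{Var}_q(\chi)$. ∎

**Lemma B.2.** Let $Y$ and $\omega$ be as in (5.6), and let $\beta\ge0$ be an additive interval function. Suppose that $P$ is jointly measurable and

$$
\|P(t')-P(s')\|\le b_0\,\omega(s',t')^{1/\gamma'}+\beta(s',t')\qquad(s\le s'<t'\le t).
$$

Then, with $\omega=\omega(s,t)$ and $\beta=\beta(s,t)$,

$$
\Big|\int_s^t\langle P(\sigma)-P(s),\dot Y(\sigma)\rangle\,d\sigma\Big|\le Cb_0\,\omega\log(2+T/h)+C\beta\,\omega^{1/\gamma}.
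$$

*Proof.* Divide $[s,t]$ into $n=\lceil(t-s)/h\rceil$ equal cells, with increments $\omega_i$ and $\beta_i$. By the second line of (5.6), the sum $\sum_i\langle P(t_i),Y(t_{i+1})-Y(t_i)\rangle$ differs from $\int_s^t\langle P,\dot Y\rangle$ by at most

$$
C\sum_i\big(b_0\omega_i^{1/\gamma'}+\beta_i\big)\omega_i^{1/\gamma}\le Cb_0\omega+C\beta\omega^{1/\gamma}.
$$

Consider any partition with $k\ge1$ interior points. The quantities $\omega(t_{i-1},t_{i+1})/\omega+\beta(t_{i-1},t_{i+1})/\beta$ sum to at most $4$, where the second term is omitted if $\beta=0$. So some interior point $t_i$ satisfies

$$
\omega(t_{i-1},t_{i+1})\le4\omega/k,\qquad\beta(t_{i-1},t_{i+1})\le4\beta/k .
$$

By the first line of (5.6), deleting this point changes the sum by

$$
\big|\langle P(t_i)-P(t_{i-1}),Y(t_{i+1})-Y(t_i)\rangle\big|\le C\frac{b_0\omega}k+C\frac{\beta\omega^{1/\gamma}}{k^{1+1/\gamma}} .
$$

Delete points until only $\langle P(s),Y(t)-Y(s)\rangle$ remains, and sum over $1\le k<n$. ∎
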